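# Regularisers with an Approximate Representer Theorem in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Representer theorems reduce regularised learning in an infinite dimensional space to a search for finitely many coefficients. In non-reflexive Banach spaces they generally hold only approximately. Schlegel described the regularisers which admit them in terms of radial symmetry, under geometric assumptions on the norm, and conjectured that this description is valid in every Banach space. In this paper we remove all geometric assumptions. In any infinite dimensional real Banach space, a regulariser which is bounded below admits an approximate representer theorem for regularisation if and only if its lower semicontinuous envelope on the graph of the duality mapping is a nondecreasing function of the norm. For exact interpolation constraints we characterise all admissible regularisers on $L^1(\mu)$ and $C_0(T)$. Finally we show that the conjecture in its literal form is false, even for locally Lipschitz regularisers, so that in a general space the envelope is needed.

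## 1 Introduction

Many learning methods select a function by balancing its fit to the data against a penalty. Given a real Banach space $\mathcal B$, functionals $L_1,\dots,L_m\in\mathcal B^*$ and outputs $y_i\in\mathbb R$, this leads to the *regularisation problem*

$$\inf\{\mathcal E((L_i(f),y_i)_{i=1}^m)+\lambda\Omega(f) : f\in\mathcal B\}\tag{1}$$

with an error function $\mathcal E$, a regulariser $\Omega:\mathcal B\to\mathbb R$ and $\lambda>0$. Its noise-free counterpart is the *regularised interpolation problem*

$$\inf\{\Omega(f) : f\in\mathcal B,\ L_i(f)=y_i\ \forall i=1,\dots,m\}.\tag{2}$$

A representer theorem provides a solution $f$ for which $\operatorname{span}\{L_i\}$ meets the value of the duality mapping

$$J(f)=\{L\in\mathcal B^* : L(f)=\|f\|^2,\ \|L\|=\|f\|\}.$$

Sufficient conditions for such theorems and their variants have been given by Micchelli and Pontil [7], Boyer et al. [3], Unser [11] and Wang and Xu [12], among others. We are interested in conditions which are also necessary.

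In Hilbert spaces, Argyriou, Micchelli and Pontil [1] showed that a differentiable regulariser has a representer theorem only if it is a nondecreasing function of the norm. Dinuzzo and Schölkopf [5] weakened differentiability to lower semicontinuity, and Yu, Cheng, Schuurmans and Szepesvári [13] treated general regularisers. Schlegel extended the theory to uniformly convex, uniformly smooth spaces [8] and then studied reflexive spaces [9].

Without reflexivity exact solutions need not exist. Schlegel [10] therefore introduced approximate representer theorems, which ask for an almost minimiser $f$ with $J(f)$ close to $\operatorname{span}\{L_i\}$. His main result [10, Theorem 2.7] concerns *uniformly non-rotund* spaces, in which the unit circle of every two dimensional subspace is a union of nondegenerate segments. It states that $\Omega$ is admissible exactly when its minimum over an exposed face of a ball is a nondecreasing function of the radius, up to the choice of values at jumps. Strictly convex spaces are treated separately, and the general case is left as a conjecture. The geometric assumption is more restrictive than suggested in [10]. For dense angles $\theta_n$, the sequences $(2^{-n}\cos\theta_n)$ and $(2^{-n}\sin\theta_n)$ span a strictly convex plane in $\ell^1$. Thus $\ell^1$, and with it $L^1[0,1]$ and $\ell^\infty$, belongs to neither class.

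We are going to replace the minimum over a face by a lower limit along the graph of $J$. This gives a necessary and sufficient condition for an approximate representer theorem for (1) in every infinite dimensional Banach space, with no regularity of $\Omega$ (Theorem 2.8). For (2) we deduce a characterisation of all admissible regularisers on $\ell^1$, $L^1$, $c_0$, $\ell^\infty$ and $C[0,1]$, and of the weakly lower semicontinuous or uniformly continuous ones in general spaces (Corollary 2.9 and Theorem 2.11).

We also settle the conjecture. The condition on faces is necessary in every space after taking a lower limit in the radius (Theorem 2.12), but not without it (Theorem 3.1). It is not sufficient, even in uniformly non-rotund spaces, so that direction of [10, Theorem 2.7] needs correcting.

## 2 Approximate representer theorems

Unless stated otherwise, $\mathcal B$ is an infinite dimensional real Banach space. We write $\Gamma=\{(f,L):L\in J(f)\}$. For a finite dimensional subspace $E\subset\mathcal B^*$, let $Z_E$ be the common kernel of its elements and put

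$$|f|_E=\operatorname{dist}(f,Z_E)=\max\{M(f):M\in E,\ \|M\|\le1\}.$$

This is the norm of the quotient $\mathcal B/Z_E$, whose dual is $E$. A *constraint set* is a set $A=g+Z_E$, that is, a nonempty feasible set of (2) with $E=\operatorname{span}\{L_i\}$. Its distance from the origin is $d(A)=|g|_E$.

We call $A$ *proximinal* if every translate of it has a point of minimal norm. In that case every element of $E$ attains its norm. A hyperplane is proximinal exactly when its functional attains its norm.

We first record how the distance from $J(f)$ to $E$ relates to minimal norm interpolation. The exact case is classical [7], and the use of Ekeland's principle follows [10].

**Lemma 2.1**

(a) If $(f,L)\in\Gamma$ then $\|f\|\le|f|_E+2\operatorname{dist}(L,E)$. Moreover $\|f\|=|f|_E$ if and only if $J(f)\cap E\neq\emptyset$.

(b) For all $g\in\mathcal B$ and $\varepsilon>0$ there is $(f,L)\in\Gamma$ with $f\in g+Z_E$, $\|f\|\le\|g\|$ and $\operatorname{dist}(L,E)<\varepsilon$.

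*Proof.* For $M\in E$ and $\delta=\|L-M\|$ we have

$$\|f\|^2\le M(f)+\delta\|f\|\le(\|f\|+\delta)|f|_E+\delta\|f\|\le\|f\|(|f|_E+2\delta).$$

If $\|f\|=|f|_E$ and $M$ attains the maximum defining $|f|_E$, then $\|f\|M\in J(f)$. This proves (a).

For $\eta>0$, Ekeland's principle [6] gives $f\in g+Z_E$ with $\|f\|\le\|g\|$ which minimises $\|\cdot\|+\eta\|\cdot-f\|$ on $g+Z_E$. By the sum rule, some subgradient $u$ of the norm at $f$ has $\operatorname{dist}(u,E)\le\eta$. Take $L=\|f\|u$ and $\eta$ small. ∎

The first of the following two notions is [10, Definition 2.2]. The second makes the corresponding approximate requirement for problem (1).

**Definition 2.2** *(Admissible regulariser)*
A function $\Omega:\mathcal B\to\mathbb R$ is admissible if every constraint set $A=g+Z_E$ has the following property.

(i) If $A$ is proximinal, some minimiser $f$ of $\Omega$ on $A$ satisfies $J(f)\cap E\ne\emptyset$.

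(ii) Otherwise, for each $\varepsilon>0$ there is $f\in A$ with $\Omega(f)\le\inf_A\Omega+\varepsilon$ and $\operatorname{dist}(J(f),E)<\varepsilon$.

**Definition 2.3** *(Approximately admissible regulariser)*
A function $\Omega:\mathcal B\to\mathbb R$ which is bounded below is approximately admissible if, for all data, all continuous $\mathcal E\ge0$ and all $\lambda,\varepsilon>0$, some $f$ attains the infimum (1) up to $\varepsilon$ and satisfies $\operatorname{dist}(J(f),\operatorname{span}\{L_i\})<\varepsilon$.

**Lemma 2.4**
A function $\Omega$ which is bounded below is approximately admissible if and only if for all $E$, $g$ and $\varepsilon>0$ there is $(f,L)\in\Gamma$ with

$$|f-g|_E<\varepsilon,\qquad\operatorname{dist}(L,E)<\varepsilon,\qquad\Omega(f)<\Omega(g)+\varepsilon.\tag{3}$$

It suffices to check Definition 2.3 for the square loss. Every admissible regulariser is approximately admissible.

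The short proof is in Appendix A.

### 2.1 A characterisation in arbitrary spaces

The exposed faces of the balls are the sets $\{f:L\in J(f)\}$. Minimising over a face thus keeps $L$ fixed and lets $f$ move freely. We instead allow both to move slightly.

**Definition 2.5** *(Duality envelope)*
For $(f,L)\in\Gamma$ let

$$\Omega_J(f,L)=\sup_{E,\,\delta>0}\ \inf\{\Omega(f') : (f',L')\in\Gamma,\ |f'-f|_E<\delta,\ \|L'-L\|<\delta\}.$$

This is the lower semicontinuous envelope of $(f,L)\mapsto\Omega(f)$ when $\Gamma$ carries the weak topology in $f$ and the norm topology in $L$. Note that $\|f\|=\|L\|$ is continuous on $\Gamma$.

We are going to work in finite dimensional quotients, where approximate solutions converge to exact ones. The duality mapping of a quotient $Y$ is denoted by $J_Y$.

**Lemma 2.6**
Let $\Omega$ be approximately admissible, $S=\{\Omega<c\}$, and $Q:\mathcal B\to Y=\mathcal B/Z_E$ the quotient map. Let $y\in\overline{Q(S)}$ and let $E'\subset E$ be a subspace. Then there are $(f_n,L_n)\in\Gamma$ with $f_n\in S$ such that

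$$Qf_n\to y',\qquad L_n\to M'\in E'\cap J_Y(y'),$$

and $E'$ annihilates $y'-y$. In particular, every affine subspace of $Y$ which meets $\overline{Q(S)}$ has a point of minimal norm lying in $\overline{Q(S)}$.

*Proof.* Choose $g_n\in S$ with $Qg_n\to y$. Apply (3) to $E'$, $g_n$ and $\varepsilon_n<\min\{1/n,c-\Omega(g_n)\}$. The resulting $f_n$ lie in $S$ and are bounded by Lemma 2.1(a). Along a subsequence $Qf_n\to y'$ and $L_n\to M'\in E'$ in norm, and $E'$ annihilates $y'-y$. Further

$$M'(y')=\lim L_n(f_n)=\|M'\|^2,\qquad\|y'\|\le\lim\|f_n\|=\|M'\|,$$

so $M'\in J_Y(y')$. For the last claim let $E'$ consist of the functionals which are constant on the affine subspace. ∎

The next lemma rests on the idea of travelling around a ball by short tangential steps, as in [5, 8, 13]. Here we have no control over where in a face a step ends. We therefore prescribe only the normal directions, and show that the losses telescope wherever the steps end.

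**Lemma 2.7**
Let $p\ge2$ and let $\varphi:\mathbb R^p\to\mathbb R$ be convex, Lipschitz and coercive. Let $C$ be a closed set such that, on every hyperplane meeting $C$, some minimiser of $\varphi$ lies in $C$. If $\bar x\in C$ and $H$ is a hyperplane with

$$\min\varphi<\min_H\varphi<\varphi(\bar x),$$

then $H$ meets $C$.

*Proof.* We may assume $\min\varphi=\varphi(0)=0$. Let $\Lambda$ be a Lipschitz constant for the Euclidean norm $|\cdot|$, and put $d=\min_H\varphi$, $K=\{\varphi\le d\}$ and $R=\max_K|x|$. Call a vector $u\ne0$ *reached* if $\lambda u\in\partial\varphi(x)$ for some $\lambda>0$ and some $x\in C$ with $\varphi(x)=d$.

**Part 1:** *Some vector is reached*

The function $u\mapsto\langle u,\bar x\rangle-\max_K\langle u,\cdot\rangle$ takes both signs on the unit sphere, because $\bar x\notin K$ and $0\in K$. The sphere is connected, so some hyperplane through $\bar x$ supports $K$. The minimum of $\varphi$ on this hyperplane is $d$. Hence $C$ contains a point with $\varphi=d$, and any subgradient there is reached.

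**Part 2:** *Every nonzero vector is reached*

Let $u$ be reached at $x_0$ and suppose the segment $[u,u+w]$ has distance $\mu>0$ from the origin. It is enough to reach $u+w$, since any two nonzero vectors are joined by at most two such segments.

Fix $n>4R\Lambda|w|/(\mu d)$ and put $u_k=u+kw/n$. Given $x_k\in C$, choose $x_{k+1}\in C$ minimising $\varphi$ on the hyperplane through $x_k$ with normal $u_{k+1}$. The values $s_k=\varphi(x_k)$ do not increase, so $x_k\in K$. We claim that for $k\le n$ there is $\lambda_k>0$ with

$$\lambda_ku_k\in\partial\varphi(x_k),\qquad d-s_k\le\frac{\Lambda}{\mu n}\langle w,x_k-x_0\rangle.\tag{4}$$

The first statement implies $\lambda_k\le\Lambda/\mu$, and the second implies $s_k>d/2$.

The claim holds for $k=0$. If it holds for $k$, then

$$0\le s_k-s_{k+1}\le\lambda_k\langle u_k,x_k-x_{k+1}\rangle=\frac{\lambda_k}{n}\langle w,x_{k+1}-x_k\rangle.$$

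The last inner product is therefore nonnegative and we may replace $\lambda_k$ by $\Lambda/\mu$. This gives the inequality in (4) for $k+1$. By optimality, $\lambda_{k+1}u_{k+1}\in\partial\varphi(x_{k+1})$ for some real $\lambda_{k+1}$. Comparison with the origin gives $\lambda_{k+1}\langle u_{k+1},x_{k+1}\rangle\ge s_{k+1}>0$, while

$$\langle u_{k+1},x_{k+1}\rangle=\langle u_{k+1},x_k\rangle\ge\frac{s_k}{\lambda_k}-\frac{R|w|}{n}\ge\frac{\mu d}{2\Lambda}-\frac{R|w|}{n}>0.$$

So $\lambda_{k+1}>0$ and (4) follows.

Now let $n\to\infty$. A subsequence of the final pairs $(x_n,\lambda_n)$ converges to some $(x,\lambda)$ with $x\in C$, $\varphi(x)=d$ and $\lambda(u+w)\in\partial\varphi(x)$. As $x$ does not minimise $\varphi$, we have $\lambda>0$.

**Part 3:** *The set $C$ meets $H$*

Write $H=\{\langle a,\cdot\rangle=b\}$ with $b>0$. The convex set $\{\varphi<d\}$ contains $0$, misses $H$ and is dense in $K$. Hence $\max_K\langle a,\cdot\rangle=b$. A point at which $a$ is reached maximises $\langle a,\cdot\rangle$ on $K$, and so lies in $H\cap C$. ∎

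We can now prove our main result.

**Theorem 2.8**
Let $\mathcal B$ be any infinite dimensional real Banach space and let $\Omega:\mathcal B\to\mathbb R$ be bounded below. Then $\Omega$ is approximately admissible if and only if

$$\Omega_J(f,L)=h(\|f\|)\qquad\text{for all }(f,L)\in\Gamma\tag{5}$$

for some nondecreasing $h:[0,\infty)\to\mathbb R$. In particular (5) holds for every admissible regulariser.

*Proof.*

**Part 1:** *Condition (5) is sufficient*

Given $E$, $g$ and $\varepsilon$, take $(f_0,L_0)$ from Lemma 2.1(b). Then

$$\Omega_J(f_0,L_0)=h(\|f_0\|)\le h(\|g\|)\le\Omega(g).$$

By Definition 2.5, some pair close to $(f_0,L_0)$ satisfies (3).

For the converse let $\Omega$ be approximately admissible. Fix $g\ne0$ and $c>\Omega(g)$, and put $S=\{\Omega<c\}$.

**Part 2:** *In every quotient $Y=\mathcal B/Z_E$, the set $\overline{Q(S)}$ contains the ball of radius $\|g\|$*

We may assume $E\neq\{0\}$. Put $z_0=Qg$. Call $z\ne z_0$ *good* if it is not a point of minimal norm on the line through $z$ and $z_0$.

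Good points are dense. Otherwise some nonempty open set $O\subset Y\setminus\{0,z_0\}$ contains none. For $z\in O$ the norm is then constant near $z$ along that line, so every unit functional $u$ norming $z$ has $u(z_0)=\|z\|$. But $u$ also norms $tz$, which lies in $O$ for $t$ near $1$. This gives $u(z_0)=t\|z\|$, a contradiction.

Let $z$ be good with $\|z\|<\|g\|$. Choose a finite dimensional $E_1\supsetneq E$ which meets $J(g)$. Let $Q_1:\mathcal B\to Y_1=\mathcal B/Z_{E_1}$ and $\pi:Y_1\to Y$ be the quotient maps. The preimage $\Pi$ under $\pi$ of the line through $z$ and $z_0$ has dimension at least two. It contains $Q_1g$, and $H=\pi^{-1}(z)$ is a hyperplane of $\Pi$ with

$$\min_\Pi\|\cdot\|<\min_H\|\cdot\|=\|z\|<\|g\|=\|Q_1g\|.$$

By Lemma 2.6 we can apply Lemma 2.7 to the norm on $\Pi$ and $C=\Pi\cap\overline{Q_1(S)}$. Thus $H$ meets $\overline{Q_1(S)}$, and applying $\pi$ gives $z\in\overline{Q(S)}$. The claim follows by density.

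**Part 3:** *The dual element can be prescribed as well*

Let $(f,L)\in\Gamma$ with $0<\|f\|<\|g\|$. We show that $\Omega_J(f,L)\le c$. Fix $E$ and $\delta$ as in Definition 2.5, enlarging $E$ so that $L\in E$. In $Y=\mathcal B/Z_E$, the convex set

$$\Phi=\{y:L\in J_Y(y)\}$$

contains $Qf$. Choose $y$ in its relative interior with $\|y-Qf\|<\delta$. By Part 2, $y\in\overline{Q(S)}$.

Each $M\in J_Y(y)$ attains its maximum over $\Phi$ at $y$, so it equals $\|y\|^2$ throughout $\Phi$. Therefore $V=\operatorname{span}(J_Y(y)-L)$ annihilates $\Phi$. In particular $L\notin V$, and we can write $E=V\oplus E'$ with $L\in E'$.

Apply Lemma 2.6 to $y$ and $E'$. Since $L,M'\in E'$,

$$L(y')=L(y)=\|y\|^2,\qquad M'(y)=M'(y')=\|y'\|^2.$$

These identities give $\|y\|\le\|y'\|\le\|y\|$, and then $y'\in\Phi$ and $M'\in J_Y(y)$. So both $V$ and $E'$ annihilate $y'-y$, whence $y'=y$. Also $M'-L\in V\cap E'$, whence $M'=L$. For large $n$ the pairs from Lemma 2.6 thus satisfy $|f_n-f|_E<\delta$, $\|L_n-L\|<\delta$ and $\Omega(f_n)<c$.

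**Part 4:** *Radial symmetry*

Letting $c\searrow\Omega(g)$ shows that $\Omega_J(f,L)\le\Omega(g)$ whenever $0<\|f\|<\|g\|$. Since the norm is continuous on $\Gamma$, this improves to

$$\Omega_J(f,L)\le\Omega_J(g,M)\qquad\text{for }M\in J(g).$$

Lower semicontinuity extends the inequality to all $\|f\|\le\|g\|$. For equal norms use the pairs $(tf,tL)$ with $t\nearrow1$, and for $f=0$ use $(tg,tM)$ with $t\searrow0$. This is (5). ∎

The function $h$ in (5) is lower semicontinuous, so $h(\|\cdot\|)$ is weakly lower semicontinuous. Moreover

$$\Omega\ge h(\|\cdot\|),\qquad\inf_W\Omega\le h(\|f\|)\ \text{ for every weakly open }W\ni f.\tag{6}$$

Recall that a unit vector is a *point of continuity* if it has relative weak neighbourhoods of arbitrarily small diameter in the unit ball. For example, every unit vector of $\ell^1$ is one.

**Corollary 2.9**

(a) If $\Omega$ is approximately admissible, its weakly lower semicontinuous envelope is $h(\|\cdot\|)$. For continuous $\mathcal E$, replacing $\Omega$ by $h(\|\cdot\|)$ does not change the infimum (1).

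(b) A weakly lower semicontinuous regulariser, in particular a continuous convex one, is admissible if and only if it is a nondecreasing function of the norm.

(c) All norm lower semicontinuous, approximately admissible regularisers on $\mathcal B$ are functions of the norm if and only if the points of continuity are dense in the unit sphere.

*Proof.* Part (a) follows from (6) and gives necessity in (b). Sufficiency in (b) is Lemma 2.1. Part (c) is proved in Appendix C. ∎

### 2.2 Exact interpolation constraints

Theorem 2.8 produces points which almost satisfy given constraints. For problem (2) we need to satisfy them exactly. The next lemma does so by tilting the constraints with a functional which vanishes on all nearby solutions.

**Lemma 2.10**
Let $\Omega$ be admissible, with $h$ as in (5). Suppose $J(f)\cap E\neq\emptyset$, and that there are $\psi\in\mathcal B^*\setminus E$ and $\eta>0$ such that

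$$(f',L')\in\Gamma,\quad\operatorname{dist}(L',J(f)\cap E)<\eta\quad\Longrightarrow\quad\psi(f')=0.\tag{7}$$

Then $\inf_{f+Z_E}\Omega\le h(\rho)$ for every $\rho>\|f\|$.

*Proof.* Note that $\psi(f)=0$. Let $c>h(\rho)$ and choose $z\in Z_E$ with $\psi(z)\ne0$ and $\|f+z\|<\rho$. By (6) there are $x_n$ with $\Omega(x_n)<c$, $Qx_n\to Qf$ and $\psi(x_n)\to\psi(z)$. Hence $\kappa_n=Q(x_n-f)/\psi(x_n)\to0$. The constraint set

$$A_n=\{x:Q(x-f)=\psi(x)\kappa_n\}$$

contains $f$ and $x_n$, and is defined by the functionals $E_n=\{M-M(\kappa_n)\psi:M\in E\}$.

Admissibility gives $(f_n,L_n)\in\Gamma$ with $f_n\in A_n$, $\Omega(f_n)<c$ and $\operatorname{dist}(L_n,E_n)<1/n$. By Lemma 2.1, $\|f_n\|\le\|f\|+2/n$. Consequently $Qf_n\to Qf$, and $\|f_n\|\to\|f\|$ because $|f|_E=\|f\|$. Along a subsequence $L_n\to M\in E$, with $\|M\|=\|f\|$ and $M(f)=\lim L_n(f_n)=\|f\|^2$. Thus $M\in J(f)\cap E$. By (7), eventually $\psi(f_n)=0$, which means $f_n\in f+Z_E$. ∎

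We now regard $\Omega$ as a function of constraint sets. For $A=g+Z_E$ put

$$\overline\Omega(A)=\begin{cases}\min\{\Omega(f):f\in A,\ \|f\|=d(A)\}&\text{if $A$ is proximinal,}\\[1mm]\lim\limits_{\varepsilon\searrow0}\inf\{\Omega(f):f\in A,\ \operatorname{dist}(J(f),E)<\varepsilon\}&\text{otherwise.}\end{cases}$$

When $A$ is a hyperplane touching a ball in the face $F$, this is the quantity $\overline\Omega(F)=\min_F\Omega$ of [10]. We write $h(r+)$ for the right limit of $h$ at $r$.

**Theorem 2.11**
Assume one of the following.

- $\mathcal B=L^1(\mu)$ with $\mu$ $\sigma$-finite, or $\mathcal B=C_0(T)$ with $T$ locally compact Hausdorff, and $\Omega$ is arbitrary.
- $\mathcal B$ is arbitrary and $\Omega$ is uniformly continuous on bounded sets.

Then $\Omega$ is admissible if and only if the minima defining $\overline\Omega$ exist and there is a nondecreasing $h:[0,\infty)\to\mathbb R$ such that $\Omega\ge h(\|\cdot\|)$ and

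$$h(d(A))\le\overline\Omega(A)\le h(d(A)+)\qquad\text{for every constraint set }A.$$

*Proof.* Assume the conditions hold and let $g\in A$. If $\|g\|>d(A)$ then $\Omega(g)\ge h(d(A)+)\ge\overline\Omega(A)$. If $\|g\|=d(A)$ then $\Omega(g)\ge\overline\Omega(A)$ by Lemma 2.1(a). So $\overline\Omega(A)=\inf_A\Omega>-\infty$, which is admissibility.

Conversely let $\Omega$ be admissible. Then the minima exist and $\overline\Omega(A)=\inf_A\Omega$. Take $h$ from Theorem 2.8. It remains to show $\inf_A\Omega\le h(\rho)$ for $\rho>d(A)$.

In the first case, Appendix B constructs $f$, $E$ and $\psi$ as in Lemma 2.10 with $\|f\|<\rho$ and $f+Z_E\subset A$. In the second case, apply (5) at a point of $A$ of norm less than $\rho$. This gives a bounded sequence with $\operatorname{dist}(f_n,A)\to0$ and $\limsup\Omega(f_n)\le h(\rho)$, and uniform continuity finishes the proof. ∎

For exposed faces we can go further.

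**Theorem 2.12**
Let $\Omega$ be admissible, with $h$ as in (5). Let $F$ be the face of the unit ball exposed by a unit functional $v$, and let $r>0$.

(a) In every space, $h(r)\le\overline\Omega(rF)$ and $\liminf_{s\to r}\overline\Omega(sF)=h(r)$.

(b) We have $\overline\Omega(rF)\le h(r+)$ if $\mathcal B$ is strictly convex, or if there is $w\notin\mathbb Rv$ such that $w+tv$ attains its norm for all $t\ge0$. Such a $w$ exists whenever $\mathcal B$ is reflexive or uniformly non-rotund.

*Proof.* By admissibility $\overline\Omega(sF)=\inf_{\{v=s\}}\Omega\ge h(s)$. Part (a) follows from the lower semicontinuity of $h$ and from (6), applied to the slabs $\{r-\delta<v<r\}$.

For (b) fix $\rho>r$ and $c>h(\rho)$. Choose a unit functional $w\notin\mathbb Rv$ which norms a unit vector $q$ with $a:=v(q)>r/\rho$. In the strictly convex case $F=\{p\}$, and any unit $q\ne p$ near $p$ will do. In the other case replace the given $w$ by $(w+tv)/\|w+tv\|$ for large $t$. The weakly open set

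$$W=\{x:0<v(x)<r,\ w(x)>r/a\}$$

contains points arbitrarily close to $(r/a)q$. By (6) there is $x\in W$ with $\Omega(x)<c$. It suffices to find $f$ with $v(f)=r$ and $\Omega(f)\le\Omega(x)$.

**Part 1:** *A ray of norm attaining functionals*

For $t\ge0$ put $N(t)=\|w+tv\|$, $b(t)=w(x)+tv(x)$ and

$$G(t)=\log N(t)-\frac r{v(x)}\log b(t).$$

Since $N(t)\ge1+ta$, we have $G'_+(0)\ge a-r/w(x)>0$. Also $G(t)\to-\infty$ as $t\to\infty$. So $G$ has a maximum at some $t>0$. There $G'_-\ge0\ge G'_+$, whereas $N'_-\le N'_+$ by convexity. Hence $N$ is differentiable at $t$, with $N'(t)=rN(t)/b(t)$.

Admissibility for the constraint $(w+tv)(f)=b(t)$ gives $f=(b(t)/N(t))e$ with $\Omega(f)\le\Omega(x)$, where $e$ is a unit vector normed by $w+tv$. From $N(s)\ge N(t)+(s-t)v(e)$ we get $v(e)=N'(t)$, so $v(f)=r$.

**Part 2:** *Strictly convex spaces*

We argue as in [9]. Let $f_t=(1-t)rp+t(r/a)q$, so that $v(f_t)=r$. The two sets

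$$\{t\in[0,1]:\pm L(x-f_t)\ge0\text{ for some }L\in J(f_t)\}$$

are closed by weak* compactness and cover $[0,1]$. They contain $1$ and $0$ respectively, so they intersect. As $J(f_t)$ is convex, there are $t$ and $L\in J(f_t)$ with $L(x)=L(f_t)$. The point $f_t$ is the only one of minimal norm on this hyperplane, so $\Omega(f_t)\le\Omega(x)$.

**Part 3:** *Existence of $w$*

In a reflexive space every functional attains its norm. Let $\mathcal B$ be uniformly non-rotund, and take an affine plane in $\{v=1\}$ which meets $F$. Its intersection with $F$ has an exposed point $p$, so some line $\ell\subset\{v=1\}$ meets $F$ only in $p$. In $\operatorname{span}\ell$, the point $p$ lies on a segment of the unit circle, and this segment is not contained in $F$. A unit functional $w$ norming its midpoint satisfies $w(p)=1$ and $w\ne v$. All $w+tv$ with $t\geq 0$ attain their norm at $p$. ∎

## 3 Conclusions

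Theorem 2.8 gives a single criterion for approximate representer theorems in all infinite dimensional Banach spaces. It also shows that such a regulariser yields the same optimal values in (1) as a nondecreasing function of the norm. The geometry of the ball only matters when we ask about exact constraints or about individual values of $\Omega$.

### 3.1 Optimality

Infinite dimension is needed. On $\mathbb R^2$ with the maximum norm let $\Omega(f)=2\|f\|-\min\{|f_1|,|f_2|\}$. Then $\Omega\ge\|\cdot\|$ with equality on the diagonals, and every line has a point of minimal norm on a diagonal. So $\Omega$ is continuous and admissible but not radial.

Next, Theorem 2.11 cannot be stated with exposed faces alone. The space $c_0$ is uniformly non-rotund, since on a two dimensional subspace its norm is a maximum over finitely many coordinates. Let $\Omega(f)=2\|f\|_\infty-|f_1|$. Every exposed face of the ball of radius $r$ contains a point with $|f_1|=r$, so $\overline\Omega(F)=r$. Norm attaining functionals are finitely supported, so $\Omega$ also has a minimiser on every proximinal constraint set. Now impose

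$$f_2-f_1/4=1,\qquad f_3+f_1/4=1.$$

The solutions of minimal norm have $f_1=0$ and $\Omega(f)=2$, but $(4/3,4/3,2/3,0,\dots)$ is feasible with $\Omega=4/3$. Thus $\Omega$ is not admissible, contrary to the sufficiency statements in [10, Lemma 2.3 and Theorem 2.7]. The reason is that moving within a face preserves the value of the exposing functional, but not that of each $L_i$.

Finally, in a general space the condition on faces is not necessary either. In particular the lower limit in Theorem 2.12(a) cannot be omitted, and uniform continuity in Theorem 2.11 cannot be replaced by local Lipschitz continuity.

**Theorem 3.1**
There are an equivalent norm on $c_0$ and an exposed face $F_0$ of its unit ball with the following property. For every nonempty closed nowhere dense set $D\subset[1,\infty)$ there is a locally Lipschitz admissible $\Omega$ such that, for all exposed faces $F$ of the unit ball and all $r>0$,

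$$\overline\Omega(rF)=\begin{cases}r+1&\text{if }F=F_0\text{ and }r\in D,\\ r&\text{otherwise.}\end{cases}$$

Here $h(r)=r$ has no jumps, yet the exceptional radii may have positive measure. This disproves the conjecture in [10, Section 2.2].

*Proof.* We modify Kuiper's construction of smooth norms on $c_0$ which depend locally on finitely many coordinates (see [2]), so that this dependence fails on one pair of faces. For $n\ge1$ put $k_n=(n+2)^2$ and

$$v(f)=\sum_{i\ge1}2^{1-i}f_i,\qquad w_n(f)=\sum_{i\le k_n}2^{1-i}f_i,$$

$$\Theta(f)=\sum_{i\ge1}(|f_i|-1)_+^2+\sum_{n\ge1}8^n\bigl(|w_n(f)|-1+4^{-n}\bigr)_+^2.$$

The set $B=\{\Theta\le1,\ |v|\le1\}$ is closed, convex and symmetric. It lies between the supremum norm balls of radii $1/4$ and $2$, so it is the unit ball of an equivalent norm $\|\cdot\|$. On $B$ we have $|v-w_n|\le4^{-n}/2$. Since $\Theta(e_1)=v(e_1)=1$, the functional $v$ has norm one and exposes a face $F_0$.

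**Part 1:** *The sphere away from $\pm F_0$*

Near any point with $|v|<1$, only finitely many terms of $\Theta$ are nonzero. There $\Theta$ is $C^1$ and depends on finitely many coordinates. A unit vector $x$ with $|v(x)|<1$ has $\Theta(x)=1$, and $\Theta'(x)x\ge1$ by convexity. Its only norming functional is $\Theta'(x)/(\Theta'(x)x)$.

So on the open cone $U=\{|v(f)|<\|f\|\}$ the map $J$ is single valued and norm continuous, with values in the finitely supported sequences $c_{00}$. Moreover, for $f\in U$ we have $\|f+te_i\|=\|f\|$ when $i$ is large and $|t|$ is small.

**Part 2:** *Points of $F_0$ are normed only by $v$*

Let $x\in F_0$ and $v(z)=-1$. We have $w_n(x)-1+4^{-n}\ge4^{-n}/2$ for all $n$, and $w_n(z)\le-1/2$ for $n\ge n_0$. On some interval $[0,t_0]$ all $w_n(x+tz)$ are positive. For $n\ge n_0$, the $n$th term of the second sum in $\Theta(x+tz)$ is thus nonincreasing on $[0,t_0]$, with derivative at most $-2^{n-1}$ at $0$.

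The first sum together with sufficiently many terms of the second therefore has negative derivative at $0$, and the remaining terms do not increase. Hence $x+tz\in B$ for small $t>0$. A unit functional $u$ norming $x$ must satisfy $u(z)\le0$ for all such $z$, which forces $u=v$.

It follows that every norm attaining functional lies in $c_{00}\cup\mathbb Rv$.

**Part 3:** *The regulariser*

Let $\Omega=\|\cdot\|+\chi$, where

$$\chi(f)=\bigl(1-\omega(f)\operatorname{dist}(v(f),D)\bigr)_+,\qquad\omega(f)=2+\sum_i i\,(|f_i|-1/8)_+.$$

The last sum is locally finite, so $\Omega$ is locally Lipschitz. We have $\chi(f)=1$ if $v(f)\in D$, and $\chi(f)=0$ if $\|f\|\le1/2$.

Fix $A=g+Z_E$ and $\varepsilon>0$. Call $(f,L)\in\Gamma$ with $f\in A$ a *candidate* if $L\in E$ in the proximinal case, or $\operatorname{dist}(L,E)<\varepsilon$ otherwise. By Lemma 2.1 candidates exist and satisfy $\|f\|\le d(A)+2\operatorname{dist}(L,E)$.

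If $v$ is constant on $A$ with value in $D$, then $\Omega=\|\cdot\|+1$ on $A$, and Definition 2.2 holds for $A$. For every other $A$ we are going to find a candidate with $\chi(f)=0$. This proves admissibility and gives $\inf_A\Omega=d(A)$ for these sets, hence the stated values of $\overline\Omega$.

**Part 4:** *A candidate with $v(f)\notin D$*

Suppose a candidate has $v(f)\in D$. Then $v\notin E$ and $\|f\|\ge1$. We may take $\varepsilon<\operatorname{dist}(v,E)$ from the start. Then $L\ne\|f\|v$, so $f\in U$ by Part 2.

If $A$ is not proximinal, all points of $A$ near $f$ give candidates, by continuity of $J$. If $A$ is proximinal, $E$ consists of norm attaining functionals and so $E\subset c_{00}$. In this case $(f+te_i,L)$ is a candidate for large $i$ and small $|t|$. In both cases the values of $v$ on candidates fill an interval, which cannot lie in $D$.

**Part 5:** *A candidate with $\chi(f)=0$*

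Let $(f,L)$ be a candidate with $v(f)\notin D$. We may assume $\|f\|>1/2$. The blocks $(k_n,k_{n+1}]$ have lengths tending to infinity. So for large $n$ there is $z_n$ supported in the $n$th block, with $\|z_n\|_\infty=1/4$, on which $E$, $L$ and $v$ vanish. Then $w_j(z_n)=0$ for every $j$.

For large $n$, the coordinates of $f/\|f\|$ and $(f+z_n)/\|f\|$ in this block have modulus below $1$. Thus $\Theta$ and $v$ agree at these two points, giving $\|f+z_n\|\le\|f\|$. Since $L(z_n)=0$, equality holds and $(f+z_n,L)$ is a candidate. Finally $\omega(f+z_n)\to\infty$ while $v(f+z_n)=v(f)\notin D$, so $\chi(f+z_n)=0$ for large $n$. ∎

### 3.2 Future work

For problem (1) the characterisation is complete. For problem (2) we have not characterised irregular admissible regularisers in every space, and Theorem 3.1 shows that the criterion of Theorem 2.11 cannot do so. It would be interesting to identify exactly the spaces in which that criterion holds for all $\Omega$. Another question is how much of Theorem 2.8 remains true when the $L_i$ are restricted to point evaluations.

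## A Regularisation and approximate interpolation

We prove Lemma 2.4. Suppose (3) holds, and let $g$ attain (1) up to $\varepsilon/2$. Applying (3) with a sufficiently small tolerance gives the point required in Definition 2.3, by continuity of $\mathcal E$.

Conversely suppose Definition 2.3 holds for the square loss. As in [1], we let $\lambda$ tend to zero. Take $L_i$ spanning $E$, $y_i=L_i(g)$ and tolerance $\lambda^2$. We obtain $f$ with $\operatorname{dist}(J(f),E)<\lambda^2$ and

$$\sum_iL_i(f-g)^2+\lambda\Omega(f)\le\lambda\Omega(g)+\lambda^2.$$

Thus $\Omega(f)\le\Omega(g)+\lambda$, and the sum is at most $\lambda(\Omega(g)-\inf\Omega+\lambda)$. For small $\lambda$ this gives (3).

An admissible $\Omega$ satisfies (3) with $|f-g|_E=0$. It is bounded below because the case $E=\{0\}$ shows that it is minimised at $0$. ∎

## B Construction of the functional for Theorem 2.11

Let $A$ be a constraint set defined by $E_0$, and let $\rho>d(A)$. We construct $f\in A$ with $0<\|f\|<\rho$ and a unit functional $u$ norming $f$, such that (7) holds for $E=E_0+\mathbb Ru$ and some $\psi\notin E$. In both cases we write an element of $J(f)\cap E$ as $\|f\|M$, where $M=M_0+tu$, $M_0\in E_0$ and $\|M\|=1$.

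**Case 1:** $\mathcal B=L^1(\mu)$

Partition the measure space into finitely many cells on which every $M_0\in E_0$ has essential oscillation at most $\|M_0\|/6$. As $\mathcal B$ is infinite dimensional, some cell $P$ contains disjoint sets $P_1,P_2,\dots$ of positive measure. The functions vanishing on all but finitely many $P_j$ form a dense subspace. This subspace meets $A$ in a dense subset, because $A$ has finite codimension. So some $g\in A$ with $\|g\|<\rho$ vanishes on $P_j$ for all $j\ge k$.

Let $N$ and $N'$ be the unions of these $P_j$ for even and odd $j$ respectively. Choose a small nonzero $z\in Z_{E_0}$ supported in $N'$ with $\int z\,d\mu=0$. Put $f=g+z$ and $u=\operatorname{sgn}f$.

We have $M=u$ on the support of $f$. Since $z$ takes both signs, $M_0$ takes the values $1-t$ and $t-1$ on subsets of $P$ of positive measure. Thus

$$2|t-1|\le\|M_0\|/6\le(1+|t|)/6.$$

It follows that $|t|\le2$, so $M_0$ has oscillation at most $1/2$ on $P$. On $N$, the function $M=M_0$ is within $1/2$ of both $\pm(1-t)$, so $|M|\le1/2$ there.

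Any $L'$ at distance less than $\|f\|/4$ from $\|f\|M$ therefore has $|L'|<\|L'\|$ on $N$. If $L'\in J(f')$ then $f'$ vanishes on $N$. So (7) holds for any $\psi\in L^\infty(N)\setminus E$, and such a $\psi$ exists since $L^\infty(N)$ is infinite dimensional.

**Case 2:** $\mathcal B=C_0(T)$

Take $g\in A$ and $s$ with $\|g\|<s<\rho$, and put $\tau=(s-\|g\|)/(2s)$. As $T$ is infinite, it contains disjoint infinite open sets $U_1,U_2,\dots$. Choose $z_j\in Z_{E_0}$ vanishing off $U_j$ and scaled so that $\|g+z_j\|=s$. This norm is attained at some $a_j\in U_j$, with sign $\sigma_j$.

The measures in $E_0$ form a finite dimensional space and the $a_j$ are distinct. After relabelling we may therefore assume that $|M_0|(\{a_1,a_2\})\le\tau\|M_0\|/8$ for all $M_0\in E_0$. Put

$$f=g+z_1+z_2,\qquad u=\tfrac12(\sigma_1\delta_{a_1}+\sigma_2\delta_{a_2}),\qquad\psi=\sigma_1\delta_{a_1}-\sigma_2\delta_{a_2}.$$

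Then $\|f\|=u(f)=s$. No nonzero element of $E_0$ is supported on $\{a_1,a_2\}$, so $\psi\notin E$.

From $s-\|g\|\le M(f-g)=t\,u(f-g)$ and $0<u(f-g)\le2s$ we get $t\ge\tau$. As $M=M_0$ off the two points, $\|M_0\|\le2$. Hence $\sigma_jM(\{a_j\})\ge\tau/4$ for $j=1,2$. Any $L'$ at distance less than $s\tau/4$ from $sM$ has atoms of sign $\sigma_j$ at $a_j$. If $L'\in J(f')$ then $\sigma_jf'(a_j)=\|f'\|$ for $j=1,2$, so $\psi(f')=0$. ∎

## C Points of continuity

We prove Corollary 2.9(c). Suppose the points of continuity are dense, and let $\Omega$ be lower semicontinuous and approximately admissible. If $f$ is a multiple of a point of continuity, convergence to $(f,L)$ in $\Gamma$ implies norm convergence to $f$. Hence $\Omega(f)=\Omega_J(f,L)=h(\|f\|)$. Such points are dense in every sphere, so lower semicontinuity gives $\Omega\le h(\|\cdot\|)$ everywhere. Equality follows from (6).

Suppose they are not dense. The unit vectors with a relative weak neighbourhood of diameter below $1/k$ form an open subset of the sphere. By Baire's theorem one of these sets is not dense. So there are a unit vector $p$ and $\delta\in(0,1]$ such that each unit $x$ with $\|x-p\|<\delta$ is the weak limit of a net $x_\alpha$ in the unit ball with $\|x_\alpha-x\|\ge\delta/3$. Put $\eta=\delta/10$ and

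$$\Omega(f)=\|f\|+(\eta-\|f-p\|)_+.$$

This function is Lipschitz and not radial. By Theorem 2.8 it suffices to show $\Omega_J(f,L)=\|f\|$. Only the upper bound for $\|f-p\|<\eta$ needs proof.

Take the net above for $x=f/\|f\|$ and let $f_\alpha=\|f\|x_\alpha$. Then $\|f_\alpha-p\|\ge2\eta$ and

$$\varepsilon_\alpha=\tfrac12\|f_\alpha\|^2+\tfrac12\|L\|^2-L(f_\alpha)\to0.$$

Here $L$ is an $\varepsilon_\alpha$-subgradient at $f_\alpha$ of $\frac12\|\cdot\|^2$, whose subdifferential is $J$. The Brøndsted–Rockafellar theorem [4] then provides $(f'_\alpha,L_\alpha)\in\Gamma$ with $\|f'_\alpha-f_\alpha\|\le\sqrt{\varepsilon_\alpha}$ and $\|L_\alpha-L\|\le\sqrt{\varepsilon_\alpha}$. These pairs converge to $(f,L)$ in $\Gamma$, and eventually $\Omega(f'_\alpha)=\|f'_\alpha\|\to\|f\|$. ∎
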